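\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[most]{tcolorbox}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{tm}{Theorem}[section]
\newtheorem{lm}[tm]{Lemma}
\theoremstyle{definition}
\newtheorem{df}[tm]{Definition}
\tcolorboxenvironment{tm}{}
\tcolorboxenvironment{lm}{}
\tcolorboxenvironment{df}{}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\D}{\mathcal D_n}
\newcommand{\LR}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\arcs}{arcs}
\DeclareMathOperator{\dfc}{def}
\DeclareMathOperator{\cyc}{cyc}

\begin{document}
\title{\Large\bf How large must a robust support be\\ in a random win-lose game?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Collevecchio, Lugosi, Vetta and Zhang find a Nash equilibrium of an $n\times n$
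game with i.i.d.\ Bernoulli($p$) payoffs in expected polynomial time, for most
$p$, by searching small supports. The equilibria they find depend on exact ties.
We ask how large supports must be once ties may be broken. Call a set of
strategies \emph{robust} if it contains the support of an equilibrium of every
sufficiently close game. Let $p=n^{-a}$, where $1/k<a<1/(k-1)$ for an integer
$k\ge2$. We prove that, with high probability, the smallest robust set has size
$\Theta(n^{(ka-1)/(k-1)})$, and so does the smallest support of a regular
equilibrium, although the game has many pure equilibria. The exponent is a
sawtooth function of $a$, with jumps at $1/2,1/3,1/4,\dots$ For $1/2<a<1$ we also
prove that if the winning payoffs receive independent uniform noise, however
small, then enumerating supports in order of size takes expected time at least
$\exp(n^{a-1/2})$ to find any equilibrium.
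\end{abstract}

\section{Introduction}

Computing a Nash equilibrium of a two-player game is PPAD-complete \cite{CDT09}.
It remains so for \emph{win-lose} games, whose payoffs are all $0$ or $1$
\cite{AKV05}. The difficulty lies in finding the support, since linear
programming then supplies the probabilities. A class of games is therefore easy
if its members have equilibria with small supports.

\subsection{Computing an equilibrium that survives tie-breaking}

B\'ar\'any, Vempala and Vetta \cite{BVV07} showed that games with i.i.d.\ normal
or uniform payoffs typically have such equilibria, and asked for an algorithm
with polynomial expected running time. Collevecchio, Lugosi, Vetta and Zhang
\cite{CLVZ25} gave one for the \emph{random win-lose game}, in which each of the
$2n^2$ payoffs is $1$ independently with probability $p$. Their result covers
$p=n^{-a}$ for all $a\notin\{1/2,1\}$. Their algorithm looks for a pure
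equilibrium, then for an equilibrium with a small support (they show that a
short \emph{stable cycle} provides one), and only rarely falls back on the
Lemke--Howson algorithm.

These equilibria are highly degenerate. In a pure equilibrium, for instance, each
player has about $np$ best responses, and an arbitrarily small bonus for an
unused one destroys the equilibrium. If $0$ and $1$ are rounded or idealized
payoffs, one wants an answer that does not depend on exact ties. The classical
requirement is a \emph{regular} equilibrium \cite{Har73,vD91}, which persists
with the same support in all nearby games. A weaker requirement is a
\emph{robust set}: a list of strategies within which every nearby game has some
equilibrium. That equilibrium may vary arbitrarily with the perturbation, and the
set of all strategies is always robust.

Can the small-support results of \cite{CLVZ25} be strengthened in either of
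these ways? For $p=n^{-a}$, with $0<a<1$ and $1/a$ not an integer, we show that
they cannot, and we find the necessary support size up to a constant factor.

\subsection{Overview and results}

For a fixed integer $k\ge2$, put
\begin{equation}\label{eq:sstar}
s_*=(np^k)^{-1/(k-1)}.
\end{equation}
Suppose that $np\ge n^{\eps}$ for a fixed $\eps>0$, that $np^{k-1}\ge\log^2n$,
and that $s_*\ge\log^2n$. Our main result (Theorems~\ref{tm:lower}
and~\ref{tm:upper}) is that, with high probability, \emph{the smallest robust set
and the smallest support of a regular equilibrium both have size $\Theta(s_*)$}.
Table~\ref{tab} gives the values for $p=n^{-a}$.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c}
Range of $a$ & Size $s_*$ & Range of the exponent\\ \hline\hline
$1/2<a<1$ & $n^{2a-1}$ & $(0,1)$\\ \hline
$1/3<a<1/2$ & $n^{(3a-1)/2}$ & $(0,1/4)$\\ \hline
$1/4<a<1/3$ & $n^{(4a-1)/3}$ & $(0,1/9)$\\ \hline
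$1/k<a<1/(k-1)$ & $n^{(ka-1)/(k-1)}$ & $(0,1/(k-1)^2)$\\ \hline
\end{tabular}
\caption{The order of the smallest robust set when $p=n^{-a}$.}\label{tab}
\end{table}

In every row of the table the game has a pure equilibrium with high probability.
Yet a search through supports in order of size needs $\exp(\Theta(s_*\log n))$
steps to reach a regular one. The two exponents excluded in \cite{CLVZ25} are the
first of an infinite sequence $1,1/2,1/3,\dots$ of critical values, and the jumps
are abrupt. For example, the size is $\Theta(\log^2n)$ at $p=n^{-1/2}/\log n$ and
$\Theta(n^{1/4}/\log^{3/2}n)$ at $p=n^{-1/2}\log n$.

Section~\ref{sec:prelim} gives the definitions and the digraph of a win-lose
game. The lower bound is proved in Section~\ref{sec:lower}. We assemble a minimal
robust set from equilibria of differently perturbed games, and show that it spans
almost $k$ arcs per vertex. The random digraph has no such subgraph with fewer
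than a constant times $s_*$ vertices.

The upper bound is proved in Section~\ref{sec:upper}. A dense subgraph is not
enough here, because every unused strategy must be strictly worse. We design
equilibria with many different probabilities, for which the first moment is
exponentially large. We then show that one of them occurs, although this is not a
monotone property of the digraph.

In the lower bound the perturbation depends on the set it defeats.
Section~\ref{sec:noise} considers one random perturbation of the winning payoffs.
For $p=n^{-a}$ with $1/2<a<1$, the resulting i.i.d.\ game has, with probability
at least $n^{-O(1)}$, no equilibrium in which a player uses at most
$n^{a-1/2}/\sqrt{\log n}$ strategies (Theorem~\ref{tm:noise}). By contrast, the
analysis in \cite{CLVZ25} needs the search for small supports to fail with
exponentially small probability.

Our bounds are unconditional. They concern support sizes and enumeration, and do
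not exclude fast algorithms of other kinds.

\subsection{Related work on random games and stability}

Stability under payoff perturbations goes back to Wu and Jiang \cite{WJ62}.
Robust sets are a support-level analogue of the set-valued notions studied by
Kohlberg and Mertens \cite{KM86}. For regularity in bimatrix games, see Jansen
\cite{Jan81} and van Damme \cite{vD91}. We know of no earlier results on either
notion in random win-lose games. The effect of ties on pure equilibria of random
games with many players was studied by Amiet et al.\ \cite{ACSZ21}. Karelas,
Lugosi and Zhang \cite{KLZ26} study best-response cycles for continuous payoffs.
For independent payoffs and small $j$ there are about $1/j$ such cycles of length
$2j$ in expectation, and a similar count appears in Section~\ref{sec:noise}.
Common neighbours of small sets were used to force large supports, in worst-case
win-lose games, by Anbalagan et al.\ \cite{AHL15}.

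Our existence proof uses the fragmentation method of Alweiss, Lovett, Wu and
Zhang \cite{ALWZ21} and Frankston, Kahn, Narayanan and Park \cite{FKNP21}, in the
planting form due to Mossel, Niles-Weed, Sun and Zadik \cite{MNSZ22}. The idea
that finer overlap estimates allow a bounded number of rounds is from Kahn,
Narayanan and Park \cite{KNP21}. We combine it with a coupling argument of
McDiarmid \cite{McD81}.

\section{Robust sets in win-lose games}\label{sec:prelim}

\subsection{Preliminaries}

Let $\bm A$ and $\bm B$ be the $n\times n$ payoff matrices of the row and column
players. Let $R$ be the set of rows, $C$ the set of columns, and $V=R\cup C$. As
in \cite{CLVZ25}, the bipartite digraph $\D$ on $V$ has an arc $r_i\to c_j$ when
$b(i,j)=1$ and an arc $c_j\to r_i$ when $a(i,j)=1$. In the random game the arcs
appear independently with probability $p$.

We write $N^+(v)$ and $N^-(v)$ for the out- and in-neighbourhoods, and
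$d_X(v)=|N^-(v)\cap X|$. A \emph{sink} is a vertex with no out-neighbour. The
number of arcs inside $X$ is $\arcs(X)$. A pair of mixed strategies is a vector
$x\in\mathbb R_{\ge0}^V$ with $x(R)=x(C)=1$. The pure strategy $v$ earns
$x(N^-(v))$ against it, and $x$ is a Nash equilibrium if every vertex of its
support earns the maximum on its side. Logarithms are natural, and
$[n]_j=n(n-1)\cdots(n-j+1)$. ``With high probability'' means with probability
$1-o(1)$ as $n\to\infty$.

\begin{df}
A set $W\subseteq V$ is \emph{robust} if, for some $\eta>0$, every game whose
payoffs are within $\eta$ of $(\bm A,\bm B)$ has a Nash equilibrium with support
in $W$.

An equilibrium with supports $S\subseteq R$ and $T\subseteq C$ is \emph{regular}
if no strategy outside $S\cup T$ is a best response, and the submatrices
$\bm A_{ST}$ and $\bm B_{ST}$ are square and nonsingular.
\end{df}

When $\D$ has no sink, equilibrium payoffs are positive and this is the usual
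notion of regularity \cite[Chapter 3]{vD91}. The support of a regular equilibrium
is robust. Indeed, its two strategies are the normalized solutions of
$\bm A_{ST}\,y=\bm1$ and $\bm B_{ST}^{\intercal}\,y=\bm1$. These solutions vary
continuously with the payoffs, and all the required inequalities are strict.

\subsection{Bonuses and cycle covers}

The lower bound uses only very simple perturbations. For $b\in\mathbb R^V$, let
$G_b$ be the game in which playing $v$ earns an extra \emph{bonus} $b_v$. Call
$b$ \emph{generic} if its coordinates are linearly independent over $\mathbb Q$.
A \emph{cycle cover} of a vertex set is a partition of it into directed cycles.

\begin{lm}\label{lm:cover}
Suppose that $\D$ has no sink. If $b$ is generic and $\|b\|_\infty$ is small
enough, then the support of every equilibrium of $G_b$ has a cycle cover.
\end{lm}
\begin{proof}
Let $x$ be an equilibrium with supports $S$ and $T$, and let $u$ be the column
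player's payoff. Then $\bm B_{ST}^{\intercal}x_S+b_T=u\bm1$. Some row has
probability at least $1/n$, and it has an out-neighbour, so
$u\ge1/n-\|b\|_\infty$.

Suppose that $\bm B_{ST}\,y=0$ for a nonzero integer vector $y$. We may take $y$
from a finite list that does not depend on $b$. Then
$y\cdot b_T=u\,(y\cdot\bm1)$. For small $b$ this forces the integer $y\cdot\bm1$
to vanish, so $y\cdot b_T=0$, contrary to genericity. Hence $\bm B_{ST}$ has rank
$|T|$. Likewise $\bm A_{ST}$ has rank $|S|$, so both matrices are square and
nonsingular. Nonzero terms of their determinants give perfect matchings from $S$
to $T$ and from $T$ to $S$, whose union is a cycle cover.
\end{proof}

\section{The lower bound: robust sets are dense}\label{sec:lower}

\begin{tm}\label{tm:lower}
For every integer $k\ge2$ there is $c>0$ with the following property. If
$np^{k-1}\ge\log^2n$ and $np^k\to0$, then with high probability every robust set
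has more than $cs_*$ elements.
\end{tm}

The main step is deterministic. A strategy with only $k-1$ in-neighbours in the
support earns no more than any other common out-neighbour of those vertices. It
can still be played when it has the best bonus among them, so we cannot simply
bound the minimum in-degree. We show instead that almost every such strategy
accounts for one further arc.

\begin{lm}\label{lm:dense}
Let $2\le k\le n$, let $D>2k^2$, and put $\gamma=4^k/(D-2k^2)$. Suppose that
\begin{itemize}
\item[(a)] any $k-1$ vertices on one side have at least $D$ common out-neighbours;
\item[(b)] any nonempty set of at most $k-2$ vertices on one side has more than
$s$ common out-neighbours;
\item[(c)] $\arcs(X)<(k-\gamma)|X|$ whenever $1\le|X|\le s$.
\end{itemize}
Then no set of at most $s$ vertices is robust.
\end{lm}
\begin{proof}
By (a) there is no sink. Suppose that $W_0$ is robust and $|W_0|\le s$. Fix
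$\eta>0$ small enough for the definition of robustness and for
Lemma~\ref{lm:cover}. All bonus vectors below are generic points of the open cube
$(-\eta,\eta)^V$. Let $W\subseteq W_0$ be minimal such that every $G_b$ has an
equilibrium with support in $W$.

Call a set of $k-1$ vertices on one side of $W$ \emph{interior} if all its common
out-neighbours lie in $W$. Let $g(X)$ be the number of interior sets contained in
$X$. We claim that for every $X\subsetneq W$ there is a nonempty
$Y\subseteq W\setminus X$ with
\begin{equation}\label{eq:step}
\arcs(X\cup Y)+g(X\cup Y)\ge\arcs(X)+g(X)+k|Y|.
\end{equation}

By minimality, some $G_b$ has no equilibrium with support in $X$. Raise the
bonuses outside $W$ until they exceed all the bonuses inside $W$, keeping $b$
generic and in the cube. This creates no equilibrium with support in $X$. So the
new game has an equilibrium whose support $E$ lies in $W$ but not in $X$. Put
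$Y=E\setminus X$.

For $v\in E$ let $U_v=N^-(v)\cap E$, which is nonempty by Lemma~\ref{lm:cover}. A
common out-neighbour of $U_v$ outside $W$ would earn strictly more than $v$, so
there is none. By (b) we get $|U_v|\ge k-1$, and $U_v$ is interior if equality
holds. Divide the vertices $v\in Y$ with $|U_v|=k-1$ into a set $Y_1$, where
$U_v\subseteq X$, and a set $Y_2$, where $U_v\not\subseteq X$. We make three
observations.
\begin{itemize}
\item At least $k|Y|-|Y_1|-|Y_2|$ arcs inside $X\cup Y$ end in $Y$.
\item A cycle cover of $E$ enters each vertex of $Y_1$ from $X$. It leaves $Y$ as
often as it enters $Y$, so at least $|Y_1|$ arcs go from $Y$ to $X$.
\item The sets $U_v$ with $v\in Y_2$ are distinct, because two vertices with the
same set $U_v$ have different payoffs. They lie in $X\cup Y$ but not in $X$, so
$g(X\cup Y)\ge g(X)+|Y_2|$.
\end{itemize}
Together these give \eqref{eq:step}. Starting from $X=\emptyset$ and repeating,
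we obtain
\begin{equation}\label{eq:total}
\arcs(W)+g(W)\ge k|W|.
\end{equation}

It remains to bound $g(W)$. By (c), we can order $W$ so that each vertex is
adjacent, in either direction, to at most $2k$ later vertices. Let $U$ be
interior. At most $2k(k-1)$ of its common out-neighbours come after some vertex
of $U$. Each of the others has all of $U$ among its later neighbours, and a given
vertex has this property for at most $2^{2k}$ sets $U$. Hence
$g(W)(D-2k^2)\le4^k|W|$. Now \eqref{eq:total} gives
$\arcs(W)\ge(k-\gamma)|W|$, contradicting (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:lower}]
We check the hypotheses of Lemma~\ref{lm:dense} with $D=np^{k-1}/2$ and $s=cs_*$.
By the Chernoff and union bounds, with high probability any $j$ vertices on one
side, $1\le j\le k-1$, have at least $np^j/2$ common out-neighbours. This gives
(a). It also gives (b), since $s_*p=(np)^{-1/(k-1)}\le1$ while
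$np^{k-2}\ge(\log^2n)/p$.

We have $\gamma=O(\log^{-2}n)$, so $p^{-\gamma}\le2$ for large $n$. Let $t\le s$
and $h=\lceil(k-\gamma)t\rceil\ge t$, and take $c\le1/e$. The probability that
some $t$ vertices span at least $h$ arcs is at most
\[
\binom{2n}{t}\binom{t^2}{h}p^h
\le\Big(\frac{2en}{t}\Big)^t(etp)^{(k-\gamma)t}
\le\Big(4e^{k+1}(t/s_*)^{k-1}\Big)^t .
\]
Since $s_*\to\infty$, the sum over $1\le t\le cs_*$ is $o(1)$ when $c$ is small.
This gives (c).
\end{proof}

\section{The upper bound: a regular equilibrium}\label{sec:upper}

\begin{tm}\label{tm:upper}
Fix an integer $k\ge2$ and $\eps>0$. If $np\ge n^\eps$ and $s_*\ge\log^2n$, then
with high probability the game has a regular equilibrium in which each player
uses $\Theta(s_*)$ strategies.
\end{tm}

We first give a general criterion for a structure to occur in $\D$. We then
define a random regular equilibrium and verify the criterion for it.

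\subsection{A criterion for a pattern to occur}

Let $\Gamma$ be the set of pairs $(v,N)$, where $v\in V$ and $N$ is a subset of
the opposite side. A \emph{pattern} is a subset of $\Gamma$ with at most one pair
for each vertex. It \emph{occurs} if $N^+(v)=N$ for each of its pairs. Write
$\PP(I)$ for the probability that the pattern $I$ occurs. For a probability
measure $\mu$ on patterns, define the likelihood ratio
\[
\LR_\mu(I)=\frac{\mu\{F:F\supseteq I\}}{\PP(I)}.
\]

\begin{lm}\label{lm:spread}
Fix $\beta,\delta\in(0,1)$, and let $s\to\infty$ with $s\le n$. Let $\mu$ be a
probability measure on patterns of size $2s$. Suppose that, with probability at
least $1/2$, a pattern $F$ drawn from $\mu$ satisfies
\begin{itemize}
\item[(S1)] $\LR_\mu(I)\le n^{-\delta|I|}$ for all $I\subseteq F$ with
$|I|\le\beta s$;
\item[(S2)] $\sum_{I\subseteq F,\ |I|>\beta s}\LR_\mu(I)\le e^{-\delta s}$.
\end{itemize}
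Then with high probability some pattern in the support of $\mu$ occurs.
\end{lm}
\begin{proof}
For $0<\theta\le1$, let $\Gamma_\theta$ contain each pair $(v,N)$ independently
with probability $\theta\,\PP(N^+(v)=N)$.

\medskip\noindent\textbf{Step 1: passing to $\Gamma_1$.}
It suffices to show that $\Gamma_1$ contains a pattern in the support of $\mu$
with high probability. Following \cite{McD81}, replace the pairs of $\Gamma_1$ at
$v$ by the single pair $(v,N^+(v))$, one vertex at a time. A pattern uses $v$ at
most once. So, given the pairs at the other vertices, either the desired event
already holds, or it holds exactly when some pair at $v$ lies in a certain set.
By the union bound, the replacement does not lower its probability.

\medskip\noindent\textbf{Step 2: one round.}
This step follows \cite{MNSZ22}. Let $\rho$ be a probability measure on patterns,
and suppose that every $F$ in its support satisfies
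\begin{equation}\label{eq:round}
\sum_{I\subseteq F,\ |I|>h}\theta^{-|I|}\LR_\rho(I)\le\tau .
\end{equation}
Draw $F$ from $\rho$ and, independently, $Q$ distributed as $\Gamma_\theta$. Let
$F'$ be a fresh sample from the conditional law of $F$ given $Y=F\cup Q$. With
respect to the law of $Q$, the law of $Y$ has density
\[
Z(Y)=\sum_{G\subseteq Y}\frac{\rho(G)}{\theta^{|G|}\PP(G)},
\]
and $F'$ equals $G$ with probability proportional to the term of $G$ in this sum.
In particular, $Z(Y)\le\sqrt\tau$ has probability at most $\sqrt\tau$. Let $Z'$
be the part of the sum with $|G\cap F|>h$. By \eqref{eq:round},
\[
\EE[Z'\mid F]=\sum_{G:\ |G\cap F|>h}
\frac{\rho(G)}{\theta^{|G\cap F|}\PP(G\cap F)}\le\tau .
\]
So $|F'\cap F|>h$ has probability $\EE[Z'/Z]\le2\sqrt\tau$.

Note that $F'\setminus Q\subseteq F'\cap F$. With probability at least
$1-4\sqrt\tau$, therefore, $Q$ is such that the event $|F'\setminus Q|\le h$ has
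conditional probability at least $1/2$. In that case let $\rho'$ be the law of
$F'\setminus Q$ given $Q$ and this event. Since $F'\setminus Q\subseteq F$ and
$F$ is independent of $Q$, we have $\LR_{\rho'}\le2\LR_\rho$. Every pattern in
the support of $\rho'$ has size at most $h$, and equals $G\setminus Q$ for some
$G$ in the support of $\rho$.

\medskip\noindent\textbf{Step 3: iteration.}
Condition $\mu$ on (S1) and (S2), which at most doubles the likelihood ratios.
Apply Step 2 with $\theta=e^{-\delta/4}$ and $h=\beta s$. By (S2) we may take
$\tau=2e^{-\delta s/2}$. Then apply it $t=\lceil4/\delta\rceil$ more times with
$\theta=(1-e^{-\delta/4})/t$, dividing $h$ by $n^{\delta/2}$ each time. In these
rounds (S1) bounds the left side of \eqref{eq:round} by
\[
2^{t+1}\sum_{i>h}\binom{\lfloor hn^{\delta/2}\rfloor}{i}(\theta n^\delta)^{-i}
\le2^{t+1}\sum_{i\ge1}\Big(\frac{e}{\theta n^{\delta/2}}\Big)^i=o(1).
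\]
At the end $h<1$. So with high probability the union of the independent sets $Q$
contains a pattern in the support of $\mu$. The values of $\theta$ sum to $1$, so
this union is stochastically dominated by $\Gamma_1$.
\end{proof}

\subsection{The planted equilibrium}

Uniform strategies leave no room for this argument. If all probabilities are
equal and each played strategy has $k$ in-neighbours in the support, then no
other strategy may have $k$. For supports of size $s$, the first moment then has
exponential order at most $(e\lambda e^{-\lambda})^{2s}\le1$, where
$\lambda=n\binom skp^k/s$. We therefore use many different probabilities.

For an integer $K$, put $\nu=4/K$ and $q=\sum_{j=1}^K\nu e^{-j\nu}<1$. As
$K\to\infty$ we have $q\to1-e^{-4}$. Fix $K$ with $1-q\le2e^{-4}$, and define
\begin{equation}\label{eq:lambda}
\Lambda=\frac K{1-q},\qquad \lambda_j=\Lambda\nu e^{-j\nu}\quad(1\le j\le K).
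\end{equation}
Then $\Lambda\nu\ge2e^4$, each $\lambda_j\ge2$, and
$\sum_j(1+\lambda_j)=\Lambda$. Let $\phi>0$ be a small constant, to be fixed in
Lemma~\ref{lm:first}. Choose integers $m=\Theta(s_*)$ and
$z=\lfloor\phi m\rfloor$ so that
\begin{equation}\label{eq:m}
np^k\binom z{k-2}m\to\nu .
\end{equation}

Each player's support will be divided into the following classes. The weights
are unnormalized probabilities, and different classes have different weights.
\[
\begin{array}{c|c|c|c|c}
\text{class}&H_0&L_0&H_j\ (1\le j\le K)&L_j\ (1\le j\le K)\\ \hline
\text{size}&z&z&m&\lfloor\lambda_jm\rfloor\\
\text{weight of a vertex}&9K-1&1&6K-j&3K+j
\end{array}
\]
Let $s=\Theta(s_*)$ be the total size, and put $\sigma=sp$. For large $n$,
\begin{equation}\label{eq:sigma}
\sigma\le n^{-\eps/k},\qquad n\sigma^k=\Theta(s),\qquad
np\sigma^{k-1}=\Theta(1),\qquad \log n=o(s).
\end{equation}

Put $u=(k-2)(9K-1)+9K$. Call a subset of the support \emph{slack} if its weight
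is less than $u$. Every set of at most $k-1$ vertices is slack. So is every
$k$-set with at most $k-3$ vertices in $H_0$, since its weight is at most
$(k-3)(9K-1)+3(6K-1)=u-2$. A $k$-set with exactly $k-2$ vertices in $H_0$ is
slack unless its other two vertices both lie in $H_1\cup\dots\cup H_K$, or lie in
$H_i$ and $L_j$ with $1\le i\le j$.

We use two kinds of sets of weight exactly $u$. For $0\le j\le K$:
\begin{itemize}
\item an \emph{edge} of type $j$ consists of a vertex of $L_j$, a vertex of
$H_j$, and $k-2$ further vertices of $H_0$;
\item a \emph{pin} of type $j$ consists of a vertex of $L_j$ and enough further
vertices of $L_0$ to reach weight $u$.
\end{itemize}
Edges have $k$ vertices. Pins have more than $k$ and at most $u$.

Identify sets with their indicator vectors. A vector $y$ is orthogonal to all
edges exactly when it is constant on each class and
$y_{L_j}+y_{H_j}+(k-2)y_{H_0}=0$ for $0\le j\le K$. So the edges have rank
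$s-K-1$. If $y$ is also orthogonal to one pin of each type, then $y_{L_0}=0$,
hence every $y_{L_j}=0$, and so $y=0$. Thus a basis of edges, together with one
pin of each type, forms a nonsingular $s\times s$ matrix.

We choose the basis $\mathcal B$ at random, with probability proportional to the
squared volume that it spans. This measure is determinantal \cite{Lyo03}: there
is an orthogonal projection matrix, indexed by the edges, whose principal minor
on any set $\mathcal F$ is the probability that $\mathcal F\subseteq\mathcal B$.
By Hadamard's inequality,
\begin{equation}\label{eq:had}
\PP(\mathcal F\subseteq\mathcal B)\le\prod_{f\in\mathcal F}\PP(f\in\mathcal B).
\end{equation}
A basis has at most $m+|L_j|+z$ edges of type $j\ge1$, and at most $2z$ of type
$0$. By symmetry, an edge of type $j$ therefore lies in $\mathcal B$ with
probability at most $\pi_j$, where
\begin{equation}\label{eq:pi}
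\pi_0=\frac2{\binom z{k-1}},\qquad
\pi_j=\frac{m+|L_j|+z}{\binom z{k-2}m|L_j|}\quad(j\ge1).
\end{equation}

\begin{df}\label{df:mu}
The \emph{planted measure} $\mu$ is the law of the following pattern on
$W=S\cup T$, where $S\subseteq R$ and $T\subseteq C$ are independent uniform sets
of size $s$.
\begin{enumerate}
\item Divide $S$ into classes uniformly at random.
\item Choose a basis $\mathcal B$ as above. Independently, choose a uniform family
of pairwise disjoint pins, one of each type.
\item Assign these $s$ sets to the vertices of $T$ by a uniform bijection
$w\mapsto E_w$, and put $N^-(w)\cap S=E_w$.
\item For each $w\in C\setminus T$ independently, let $N^-(w)\cap S$ be a
$p$-random subset of $S$ conditioned to be slack.
\end{enumerate}
This determines the out-neighbourhoods of $S$. Those of $T$ are generated in the
same way, independently given $S$ and $T$.
\end{df}

If such a pattern occurs, the normalized weights form a regular equilibrium. So
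it suffices to verify (S1) and (S2) for $\mu$. Let $\chi\le\sigma^k$ be the
probability that a $p$-random subset of $S$ is not slack. We begin with the first
moment.

\begin{lm}\label{lm:first}
If $\phi$ is small enough, there is $\delta_0>0$ such that
$\mu(F)\le e^{-\delta_0s}\,\PP(F)$ for all large $n$ and all patterns $F$.
\end{lm}
\begin{proof}
A pattern in the support of $\mu$ determines the sets $E_w$. By nonsingularity
these determine the weights, and hence the classes. So $\PP(F)/\mu(F)$ is a
product of two factors, one for each side. We include the choice of $T$ in the
factor for the arcs leaving $S$. Let $\Omega$ be the number of divisions into
classes, and let $n_j$ be the number of edges of type $j$ in the basis. By
\eqref{eq:had} and \eqref{eq:sigma}, the factor is at least
\begin{equation}\label{eq:factor}
[n]_s\,\Omega\,p^{ks+O(1)}(1-p)^{s^2}(1-\chi)^n\prod_{j=0}^K\pi_j^{-n_j}
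=e^{o(s)}\,\Omega\,e^{-n\chi}\prod_{j=0}^K\Big(\frac{np^k}{\pi_j}\Big)^{n_j}.
\end{equation}

Write $o_\phi(1)$ for a quantity that tends to $0$, uniformly in $F$, when first
$n\to\infty$ and then $\phi\to0$. All sums below are over $1\le j\le K$.
Stirling's formula gives
\[
m^{-1}\log\Omega=\Lambda\log\Lambda-\sum\lambda_j\log\lambda_j+o_\phi(1).
\]
Sets with more than $k$ vertices contribute at most $n\sigma^{k+1}=o(s)$ to
$n\chi$. The $k$-sets with at least $k-1$ vertices in $H_0$ contribute at most
$np^k\binom z{k-1}s=o_\phi(1)m$. The remaining non-slack sets were listed above,
so \eqref{eq:m} gives
\[
n\chi/m\le\nu K^2/2+\nu\sum j\lambda_j+o_\phi(1).
\]
The $n_j$ sum to $s-K-1$. Their upper bounds therefore force
$n_j/m=1+\lambda_j+o_\phi(1)$ for $j\ge1$. By \eqref{eq:m} and \eqref{eq:pi},
$np^k/\pi_j=\nu\lambda_j/(1+\lambda_j)+o_\phi(1)$ for these $j$. Finally
$n_0\le2\phi m$ and $np^k/\pi_0\to\nu\phi/(2k-2)$, so type $0$ contributes
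$o_\phi(1)m$ to the logarithm of \eqref{eq:factor}.

That logarithm is thus at least $(\Phi+o_\phi(1))m$, where
\begin{align*}
\Phi&=\Lambda\log\Lambda-\sum\lambda_j(\log\lambda_j+j\nu)
+\sum(1+\lambda_j)\log\frac{\nu\lambda_j}{1+\lambda_j}-\frac{\nu K^2}2\\
&=K\log(\Lambda\nu)-\sum(1+\lambda_j)\log\Big(1+\frac1{\lambda_j}\Big)-2K .
\end{align*}
The second line uses \eqref{eq:lambda}. Each term of the last sum is at most
$1+1/\lambda_j\le3/2$. Hence $\Phi\ge K(4+\log2-3/2-2)>0$, which proves the
lemma.
\end{proof}

From now on $\phi$ is fixed, and $M$ denotes a large constant that may change
from line to line.

\subsection{Properties of a typical planted pattern}

Condition on $S$, $T$ and the classes. For distinct $w_1,\dots,w_t\in W$ and
nonempty sets $U_1,\dots,U_t$, we claim that
\begin{equation}\label{eq:arcs}
\mu\big(E_{w_i}\supseteq U_i\text{ for all }i\big)\le\prod_i(M/s)^{|U_i|}.
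\end{equation}
The two sides are independent, so assume that every $w_i$ lies in $T$. By
\eqref{eq:had}, \eqref{eq:pi} and the uniform choice of pins, distinct edges or
pins $f_1,\dots,f_t$ are all chosen with probability at most
$\prod_iMs^{1-|f_i|}$. They are then assigned to $w_1,\dots,w_t$ with probability
$1/[s]_t\le(e/s)^t$. For each $j\le u$, at most $s^{j-|U_i|}$ sets of size $j$
contain $U_i$. Summing over the $f_i$ proves \eqref{eq:arcs}. In particular, any
$t$ prescribed arcs inside $W$ are present with probability at most $(M/s)^t$.

For $I\subseteq W$ and $w\in V$, put
\[
\psi_I(w)=\sigma^{(k-d_I(w))^+},\qquad \dfc(I)=\sum_{w\in I}(k-d_I(w))^+,
\]
where $x^+=\max(x,0)$. Note that $\psi_I\le\psi_W\le1$.

\begin{lm}\label{lm:typical}
There are constants $\beta\in(0,1)$ and $M_0$ such that, with $\mu$-probability
at least $0.9-o(1)$, the following all hold.
\begin{itemize}
\item[(i)] $\arcs(I)\le(1+1/u)|I|$ for all $I\subseteq W$ with $|I|\le\beta s$.
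\item[(ii)] $\sum_{w\in V}\psi_W(w)\le M_0s$.
\item[(iii)] $\sum_{w\in N^+(v)}\psi_W(w)\le2\log n/\sqrt{\log\log n}$ for all
$v\in W$.
\end{itemize}
\end{lm}
\begin{proof}
By \eqref{eq:arcs} and the union bound, for small $\beta$ the probability that
(i) fails is at most
\[
\sum_{1\le i\le\beta s}
\bigg(\frac{2es}i\Big(\frac{eMi}s\Big)^{1+1/u}\bigg)^i=o(1).
\]

Conditioning on slackness at most doubles probabilities. So for $w\notin W$,
\[
\EE\,\psi_W(w)\le\sum_{j=0}^k\sigma^{k-j}\mu(d_W(w)\ge j)\le2(k+1)\sigma^k.
\]
The sum in (ii) therefore has mean $O(s)$, and Markov's inequality gives (ii)
with probability at least $0.9$.

For (iii), let $t=\log n/\sqrt{\log\log n}$. By \eqref{eq:arcs}, a vertex
$v\in W$ has at least $t$ out-neighbours in $W$ with probability at most
$(eM/t)^t$. The vertices outside $W$ contribute independent terms in $[0,1]$,
each of mean at most $2kp\sigma^{k-1}=O(1/n)$. By the Chernoff bound, these terms
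sum to at least $t$ with probability at most $(eM/t)^t$. This is
$n^{-\omega(1)}$, so we may take a union bound over $v$.
\end{proof}

The next lemma says that no set of intermediate size is close to supporting
itself.

\begin{lm}\label{lm:expand}
For every fixed $\gamma\in(0,1)$ there is $\gamma'>0$ such that, with
$\mu$-probability $1-o(1)$, every $I\subseteq W$ with
$\gamma s\le|I|\le(2-\gamma)s$ has $\dfc(I)\ge\gamma's$.
\end{lm}
\begin{proof}
Expose the two families of edges and pins, but not the bijections. By
nonsingularity we can index their members as $(f_v)_{v\in W}$ with $v\in f_v$.
Choose a vertex $\hat v\in f_v\setminus\{v\}$ for each $v$. Define $\tau(v)$ by
$E_{\tau(v)}=f_v$. Then $\tau$ consists of independent uniform bijections
$S\to T$ and $T\to S$.

By \eqref{eq:arcs}, the probability that some set of at most $\alpha s$ vertices
meets every $f_v$ with $v\in S$ is at most $2^s(\alpha M)^s$. This is $o(1)$ for
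a small constant $\alpha>0$. By considering a maximal matching, we may therefore
assume that at least $\alpha s/2$ of the pairs $\{v,\hat v\}$ with $v\in S$ are
disjoint.

Suppose that $\dfc(I)<\gamma's$, and put $J=\tau^{-1}(I)$. If $v\in J$ and $f_v$
is an edge not contained in $I$, then $\tau(v)$ contributes to $\dfc(I)$. There
are only $2K+2$ pins, so at most $2\gamma's$ vertices $v\in J$ have
$f_v\not\subseteq I$. As $|J|=|I|$, it follows that
$|I\setminus J|=|J\setminus I|\le2\gamma's$. Hence
\begin{equation}\label{eq:two}
|I\triangle J|\le4\gamma's\qquad\text{and}\qquad
|\{v\in I:\hat v\notin I\}|\le4\gamma's .
\end{equation}
Let $i=|I\cap S|$ and $j=|I\cap T|$. Since $|J\cap S|=j$, we have
$|i-j|\le4\gamma's$. For small $\gamma'$, the assumption on $|I|$ then gives
$\gamma/3\le i/s\le1-\gamma/3$.

Fix such $i$ and $j$. The second condition in \eqref{eq:two} does not involve
$\tau$. To count the sets satisfying it, include each vertex of $S$ independently
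with probability $i/s$. Each of the disjoint pairs has $v\in I$ and
$\hat v\notin I$ with probability at least $\gamma/6$, independently. Exactly $i$
vertices are included with probability at least $1/(s+1)$. By the Chernoff bound,
if $4\gamma'\le\alpha\gamma/24$, then at most
$(s+1)e^{-\alpha\gamma s/96}\binom si\binom sj$ sets $I$ satisfy the second
condition.

For each of them, $J$ is uniform among $\binom si\binom sj$ sets. Summing over
$i$ and $j$, the probability that the lemma fails is at most
\[
o(1)+(s+1)^3e^{-\alpha\gamma s/96}\sum_{h\le4\gamma's}\binom{2s}h ,
\]
which is $o(1)$ for small $\gamma'$.
\end{proof}

\subsection{Bounding the likelihood ratios}

\begin{proof}[Proof of Theorem~\ref{tm:upper}]
Choose $\gamma\in(0,\beta)$ so small that, for large $n$,
\begin{equation}\label{eq:gamma}
\sum_{h\le\gamma s}\binom{2s}h\frac{(M_0s)^h}{h!}\le e^{\delta_0s/2}.
\end{equation}
With $\mu$-probability at least $1/2$, a pattern satisfies the conclusions of
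Lemmas~\ref{lm:typical} and~\ref{lm:expand}. Fix such a pattern $F$, with vertex
set $W$, and identify its subpatterns with the subsets $I\subseteq W$. We verify
(S2) and then (S1). Primes refer to a second pattern $F'$ in the support of
$\mu$.

\medskip\noindent\textbf{Case 1: $|I|>\beta s$.}
By Lemma~\ref{lm:first},
\[
\LR_\mu(I)\le e^{-\delta_0s}\sum_{F'\supseteq I}
\PP(F'\text{ occurs}\mid I\text{ occurs}).
\]
Distinct patterns on one vertex set $W'$ are disjoint events, and each implies
that $d_{W'}(w)\ge k$ for all $w\in W'$. Given that $I$ occurs, these last events
are independent, with probabilities at most $\psi_I(w)$. Put $h=2s-|I|$. Summing
over $W'\supseteq I$ and using Lemma~\ref{lm:typical}(ii), we get
\[
\LR_\mu(I)\le e^{-\delta_0s}\,\sigma^{\dfc(I)}\,\frac{(M_0s)^h}{h!}.
\]
By \eqref{eq:gamma}, the sets with $h\le\gamma s$ contribute at most
$e^{-\delta_0s/2}$ to the sum in (S2). By Lemma~\ref{lm:expand}, the others
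contribute at most $4^se^{M_0s}\sigma^{\gamma's}=e^{-\omega(s)}$. So (S2) holds
for any $\delta\le\delta_0/3$.

\medskip\noindent\textbf{Case 2: $|I|\le\beta s$.}
Let $U_w$ be the set of in-neighbours of $w$ in $I$ according to $F$, so that
$|U_w|=d_I(w)$. Let $X=\{w\notin I:U_w\ne\emptyset\}$. Draw $F'$ from $\mu$. Then
$F'\supseteq I$ exactly when $W'\supseteq I$ and $F'$ gives every $w$ the same
set $U_w$. We split this event according to $J=W'\cap X$. The probability that
$W'\supseteq I\cup J$ is at most
$(s/n)^{|I|+|J|}\le(M\sigma^k)^{|I|+|J|}$. Now condition on $W'$ and its classes.

First take $w\notin W'$, and let $N$ be a $p$-random subset of the opposite side
of $W'$. The probability of obtaining $U_w$ under $\mu$, divided by its
probability in $\D$, is
\[
\frac{\PP(N\text{ is slack}\mid N\cap I=U_w)}{\PP(N\text{ is slack})}
\le\frac{\PP(N\setminus I\text{ is slack})}{\PP(N\text{ is slack})}
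\le1+2|I|p\sigma^{k-1}.
\]
The last step holds because, if $N\setminus I$ is slack and $N$ is not, then $N$
meets $I$ and $|N|\ge k$. By \eqref{eq:sigma}, the product of these ratios over
$w\notin W'$ is at most $M^{|I|}$.

Next take the vertices $w\in W'$. By \eqref{eq:arcs}, they all obtain their sets
$U_w$ with probability at most $\prod_{w\in I\cup J}(M/s)^{d_I(w)}$. In $\D$ the
corresponding probability is at least
$(1-p)^{s|I|}\prod_{w\in I\cup J}p^{d_I(w)}$. Moreover, the sets $U_w$ with
$w\in J$ and $|U_w|>k$ must lie in distinct pins. So we need only consider sets
$J$ for which these $U_w$ are disjoint and have size at most $u$. For such $J$,
\begin{equation}\label{eq:pins}
\sum_{w\in J}(d_I(w)-k)^+\le(1-k/u)|I| .
\end{equation}
All the degrees involved are at most $u$, so these estimates combine to give
\[
\LR_\mu(I)\le M^{|I|}\sum_J\ \prod_{w\in I\cup J}M\sigma^{k-d_I(w)},
\]
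where the sum is over the sets $J\subseteq X$ satisfying \eqref{eq:pins}.

By Lemma~\ref{lm:typical}(i), we have
$\sum_{w\in I}(k-d_I(w))=k|I|-\arcs(I)\ge(1-1/u)|I|$. This exceeds the right side
of \eqref{eq:pins} by at least $|I|/u$. Therefore
\[
\LR_\mu(I)\le M^{|I|}\sigma^{|I|/u}\prod_{w\in X}\big(1+M\psi_I(w)\big)
\le\big(\sigma^{1/u}n^{o(1)}\big)^{|I|},
\]
where the last step uses Lemma~\ref{lm:typical}(iii). By \eqref{eq:sigma}, (S1)
holds for any $\delta\le\eps/(2ku)$.

\medskip
By Lemma~\ref{lm:spread}, with high probability some pattern in the support of
$\mu$ occurs. It gives a regular equilibrium with $s=\Theta(s_*)$ strategies for
each player.
\end{proof}

\section{Breaking the ties at random}\label{sec:noise}

We now return to expected running times. Take a random win-lose game and replace
each payoff $1$ by an independent sample from a distribution with a density on
$(0,\infty)$. The distribution may depend on $n$. For instance, it may be uniform
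on $[1,1+\eta]$ with $\eta$ arbitrarily small. Call the result the \emph{noisy
game}. Its payoffs are i.i.d., and the arcs of $\D$ mark the positive ones.
Probabilities below are over both the game and the noise.

\begin{tm}\label{tm:noise}
Let $n$ be large, let $np\ge3\log n$, and let $\ell$ be an integer with
$1\le\ell\le1/(p\sqrt{n\log n})$. With probability at least $(e\ell)^{-600}$,
both players use more than $\ell$ strategies in every Nash equilibrium of the
noisy game.

Consequently, if $p=n^{-a}$ with fixed $1/2<a<1$, then for large $n$ enumerating
supports in order of size takes expected time at least $\exp(n^{a-1/2})$ to find
an equilibrium.
\end{tm}
\begin{proof}
\textbf{Step 1: a necessary condition.}
Almost surely, for all $S$ and $T$, if $\bm B_{ST}^{\intercal}y=\bm1$ is solvable
then $\bm B_{ST}$ has rank $|T|$. To see this, note that a zero column makes the
system unsolvable. Otherwise condition on the directions of the columns. The
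vector of their inverse lengths has a density, so it avoids any given proper
subspace. The same holds for $\bm A$.

Suppose that $\D$ has no sink, so that equilibrium payoffs are positive. As in
Lemma~\ref{lm:cover}, the supports of any equilibrium then have equal sizes, and
there are bijections $\alpha:S\to T$ and $\alpha'\colon T\to S$ along arcs.
Payoffs are nonnegative, so restricting an equilibrium to a weakly connected
component of its support and renormalizing gives another equilibrium. We may thus
assume that $S\cup T$ is weakly connected.

Call an injection $\alpha:S\to C$ \emph{greedy} if every $v\to\alpha(v)$ is an
arc, and $\alpha(v)$ is the best response to $v$ whenever $d_S(\alpha(v))=1$.
That best response is almost surely unique. Put
$X(\alpha)=\sum_{v\in S}(d_S(\alpha(v))-1)$, and make the same definitions for
the other side.

The bijections of an equilibrium are greedy. Indeed, if $d_S(\alpha(v))=1$, then
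any better response to $v$ would also be a better response to the mixed strategy.
Let $\cyc$ be the number of cycles that the two bijections form. Exactly
$X(\alpha)+X(\alpha')$ arcs inside $S\cup T$ lie on none of these cycles, so
connectivity gives
\begin{equation}\label{eq:cyc}
\cyc\le1+X(\alpha)+X(\alpha').
\end{equation}
For $W=S\cup T$ with $1\le|S|=|T|\le\ell$, let $\mathcal E_W$ be the event that
there are greedy bijections satisfying \eqref{eq:cyc}. Let $\mathcal E_{\{v\}}$
be the event that $v$ is a sink. It suffices to bound from below the probability
that none of these events holds.

\medskip\noindent\textbf{Step 2: the probability of $\mathcal E_W$.}
Let $|S|=j\le\ell$ and $\theta=1/\log n$. A greedy injection is determined by
saying, for each $w$ with $d_S(w)\ge2$, which in-neighbour is sent to $w$, if
any. Hence
\[
\sum_{\alpha\text{ greedy}}\theta^{-X(\alpha)}
\le\prod_{w:\ d_S(w)\ge2}\big(1+d_S(w)\,\theta^{1-d_S(w)}\big).
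\]
Since $jp/\theta\le1$, the expectation of the right side is at most
\[
\bigg(1+\sum_{d\ge2}\frac{(jp)^d\theta^{1-d}}{(d-1)!}\bigg)^n
\le\exp(2nj^2p^2/\theta)\le e^2 .
\]
By symmetry, each fixed injection contributes at most $e^2/[n]_j$ to the
expectation of the left side.

The indicator of \eqref{eq:cyc} is at most
$\theta^{\cyc-1-X(\alpha)-X(\alpha')}$, and the two payoff matrices are
independent. The sum of $\theta^{\cyc-1}$ over all pairs of bijections equals
$j!\prod_{i=1}^{j-1}(i+\theta)\le e\,j!\,(j-1)!$. Therefore
\begin{equation}\label{eq:EW}
\PP(\mathcal E_W)\le\frac{e^5}j\binom nj^{-2}.
\end{equation}

\medskip\noindent\textbf{Step 3: avoiding all the events.}
We have $\PP(\mathcal E_{\{v\}})\le n^{-3}$. By \eqref{eq:EW}, the events whose
sets contain a given vertex have total probability $O(\ell/n)$. Those whose sets
meet a given $W$ thus have total probability $O(\ell^2/n)=o(1)$. The event
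$\mathcal E_W$ depends only on the payoffs against strategies in $W$, so it is
mutually independent of all the remaining events.

For large $n$, the numbers $x_W=2\PP(\mathcal E_W)$ therefore satisfy
$\PP(\mathcal E_W)\le x_W\prod_{W'\cap W\ne\emptyset}(1-x_{W'})$. By the Lov\'asz
local lemma \cite[Lemma 5.1.1]{AS16}, no event holds with probability at least
\[
\prod_W(1-x_W)\ge\exp\Big(-4\sum_W\PP(\mathcal E_W)\Big)
\ge\exp\big(-600(1+\log\ell)\big).
\]

This proves the first statement. For the second, take
$\ell=\lfloor n^{a-1/2}/\sqrt{\log n}\rfloor$. The expected number of supports
examined is at least $(e\ell)^{-600}\binom n\ell\ge(e\ell)^{-600}n^{\ell/2}$,
which exceeds $\exp(n^{a-1/2})$ for large $n$.
\end{proof}

\section{Conclusion}

For $p=n^{-a}$, with $0<a<1$ and $1/a$ not an integer, we determined the order of
the smallest robust set and of the smallest regular support in a random win-lose
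game. Both are polynomially large with high probability. Two questions remain.
First, what happens in the polylogarithmic windows around $p=n^{-1/k}$, where our
bounds do not determine the size? Second, Theorem~\ref{tm:upper} is an existence
result. Can a regular equilibrium of a random win-lose game, of any size, be
found in polynomial time with high probability?

\end{document}
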